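Claude

*Autonomous unpublished manuscript*

Statistics

# Recursive density estimation on data-driven spatial regions: the mixing threshold $N(N-1)$

## *Estimation récursive de la densité sur des régions spatiales choisies à partir des données : le seuil de mélange $N(N-1)$*

**ABSTRACT**

A stationary random field on $\mathbb Z^N$, $N\ge2$, with an $r$-Hölder marginal density on $\mathbb R^d$, is observed one site at a time, each site being chosen in view of the earlier values. The strong mixing coefficient of two finite sets is bounded by a constant times the smaller cardinality times their distance to the power $-\theta$. Consider the rules that keep the sampled region connected and make its perimeter-to-volume ratio $\varepsilon_n$ tend to zero. We prove that the density can be estimated consistently for all such fields and rules if and only if $\theta>N(N-1)$. Above this threshold, a recursively computed kernel estimator has error $O(\varepsilon_n^\rho)$ for every $\rho<\theta r/((\theta+1)(r+d))$, and no estimator achieves uniformly an exponent above this value. Without connectedness, no positive mixing rate is sufficient, even for absolute regularity.

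**RÉSUMÉ**

On observe un champ stationnaire sur $\mathbb Z^N$, $N\ge2$, de densité höldérienne, en choisissant chaque site au vu des valeurs précédentes. Le coefficient de mélange fort de deux ensembles finis est majoré, à une constante près, par le plus petit cardinal multiplié par leur distance à la puissance $-\theta$. Pour les régions connexes de périmètre négligeable devant le volume, une estimation convergente pour tous ces champs et toutes ces règles existe si et seulement si $\theta>N(N-1)$. Nous déterminons alors l'exposant minimax. Sans connexité, aucun taux de mélange strictement positif ne suffit.

## 1. Introduction

We study density estimation for a spatial process when the observed region is built from the data. Surveys of soils, ore bodies or pollution are often extended in the directions that the first measurements suggest. It is well known that such choices can bias the analysis; see Thompson and Seber [17] for the design-based theory and Diggle et al. [7] for a parametric treatment. When the statistician controls the rule, adaptivity can also help, as in Bull [4]. Here the rule is imposed and may be unknown.

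The nonparametric theory for mixing random fields, developed by Tran [18] and Carbon et al. [5] among others, concerns regions fixed in advance. Recursive kernel estimators go back to Wolverton and Wagner [19], and were studied for mixing time series by Masry [14] and Amiri [1]. Amiri, Dabo-Niang and Yahaya [2] brought them to the spatial setting, on deterministic rectangular or convex regions.

A recursive estimate is available after every observation, so it is natural to use it when deciding where to observe next. This raises a question that is specific to space. On the line, a connected region containing the origin is an interval, and the ergodic theorem controls all these intervals at once. In the plane there are exponentially many connected regions of each size. Do the usual mixing assumptions still guarantee consistency when the data choose among them?

We answer this question for the mixing condition used in [2], with polynomial exponent $\theta$, and for regions whose perimeter is negligible compared with their volume.

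* For connected regions and $\theta>N(N-1)$, kernel estimation is consistent whatever the rule. We find the minimax exponent of the error in terms of the observed perimeter.
* For connected regions and $\theta\le N(N-1)$, there are a rule and two fields with different densities that produce the same data with probability greater than $1/2$.
* If the region may be disconnected, this happens at every positive mixing rate, however fast. It cannot happen under finite-range dependence.

The positive result rests on a maximal inequality over all connected sets. Its closest predecessors concern independent variables. These are the set-indexed strong law of Bass and Pyke [3], the greedy lattice animals of Cox et al. [6] and Martin [13], and the bounds on sums normalized by the perimeter of Fisher et al. [9] and Ding and Wirth [8]. To our knowledge, neither the threshold nor the impossibility results have appeared before.

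Section 2 describes the sampling rules and the estimators, and Section 3 lists the assumptions on the field. The results are stated in Section 4 and proved in Section 5.

## 2. The recursive spatial kernel estimate on a data-driven region

Let $(X_i)_{i\in\mathbb Z^N}$, $N\ge2$, be a strictly stationary field with values in $\mathbb R^d$ and marginal density $p$. Fix $x_0\in\mathbb R^d$. Distances in $\mathbb Z^N$ are taken in the sup norm, and connectedness refers to nearest neighbours. For a finite nonempty set $I$, let $\partial I$ be the set of edges with exactly one endpoint in $I$, and put
$$\varepsilon(I)=\frac{|\partial I|}{2N|I|}.$$
The isoperimetric inequality gives $|I|^{-1/N}\le\varepsilon(I)\le1$.

A *rule* starts at $s_1=0$ and chooses $s_{n+1}\notin\mathcal I_n:=\{s_1,\dots,s_n\}$ as a measurable function of $(s_t,X_{s_t})_{t\le n}$. An *estimator* at time $n$ is a measurable function of the same data. Write $\varepsilon_n=\varepsilon(\mathcal I_n)$. We consider two conditions on the growth of the region.

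**H 2.1.** *Almost surely, every $\mathcal I_n$ is connected.*

**H 2.2.** *Almost surely, $\varepsilon_n\to0$.*

The second is the usual Følner condition of increasing domain asymptotics.

For a kernel $K$ and bandwidths $(h_t)$, the estimator studied in [2] is
$$p_n(x_0)=\Big(\sum_{t\le n}h_t^d\Big)^{-1}\sum_{t\le n}K\Big(\frac{X_{s_t}-x_0}{h_t}\Big).\tag{1}$$
We also use a version whose bandwidth follows the observed perimeter. With $r$ and $\theta$ as in Section 3, let
$$\rho^*=\frac{\theta}{\theta+1}\cdot\frac r{r+d},\qquad k_n=\Big\lceil\frac{\rho^*}r\log_2\frac1{\varepsilon_n}\Big\rceil .$$
Starting from $T_{0,k}=0$ for $k\ge0$, define
$$T_{n,k}=T_{n-1,k}+K\big(2^k(X_{s_n}-x_0)\big),\qquad \hat p_n(x_0)=2^{k_nd}\,T_{n,k_n}/n.\tag{2}$$
When $K$ has compact support, almost surely only finitely many of the running sums $T_{n,k}$ are nonzero at each time.

## 3. General assumptions

Fix $r>0$, and let $\underline r$ be the largest integer strictly smaller than $r$.

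**H 3.1.** *$K$ is Lipschitz with compact support, $\int K=1$, and its moments of orders $1,\dots,\underline r$ vanish.*

**H 3.2.** *The derivatives of $p$ of order $\underline r$ exist and are Hölder with exponent $r-\underline r$ and constant $L$.*

**H 3.3.** *The pairs $(X_i,X_j)$, $i\ne j$, have uniformly bounded densities.*

**H 3.4.** *For all disjoint finite sets $E,E'\subset\mathbb Z^N$,*
$$\alpha(E,E'):=\sup_{B\in\sigma(X_E),\,B'\in\sigma(X_{E'})}|\mathbb P(B\cap B')-\mathbb P(B)\mathbb P(B')|\le A\min(|E|,|E'|)\operatorname{dist}(E,E')^{-\theta}.$$

Here $X_E=(X_i)_{i\in E}$. Conditions H 3.3 and H 3.4 are the dependence assumptions of [2]. Our positive results do not need H 3.3, while the counterexamples of Theorem 4 satisfy it.

We write $\beta(E,E')$ for the absolute regularity coefficient, that is, the total variation distance between the law of $(X_E,X_{E'})$ and the product of its marginals. One has $\alpha\le\beta$.

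## 4. Consistency results

For a bounded measurable $f$, put $S_I(f)=\sum_{i\in I}(f(X_i)-\mathbb Ef(X_0))$. The first theorem controls all connected regions simultaneously.

**Theorem 1.** *Assume H 3.4 with $\theta>N(N-1)$, and let $0<\kappa<\theta/(\theta+1)$. Put*
$$\Lambda(f)=\sup_I\frac{|S_I(f)|}{|I|\,\varepsilon(I)^\kappa},$$
*the supremum being over all finite connected sets containing $0$. Then $\mathbb E\Lambda(f)\le C\|f\|_\infty$, where $C$ depends only on $N,\theta,A,\kappa$.*

**Theorem 2.** *Assume H 3.1, H 3.2 and H 3.4 with $\theta>N(N-1)$, and let $0<\rho<\rho^*$.*

(i) *There is a random variable $\Lambda$ with $\mathbb E\Lambda\le C$ such that, for every rule satisfying H 2.1, almost surely*
$$|\hat p_n(x_0)-p(x_0)|\le\Lambda\,\varepsilon_n^{\rho}\quad\text{for all }n.\tag{3}$$
*In particular, $\hat p_n(x_0)$ is strongly consistent under H 2.1 and H 2.2.*

(ii) *Suppose that H 2.1 holds and that almost surely $\varepsilon_t\le C_0t^{-\gamma}$ for all $t$, where $0<\gamma\le1/N$. Then the estimator (1) with $h_t=t^{-\gamma\rho^*/r}$ satisfies $\mathbb E|p_n(x_0)-p(x_0)|\le Cn^{-\gamma\rho}$.*

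*The constants $C$ depend only on $N,d,r,L,\theta,A,K,\rho$ and, in (ii), on $C_0$ and $\gamma$.*

Next we show that no estimator satisfies (3), uniformly over the same class, with $\rho>\rho^*$.

**Theorem 3.** *Let $\theta,A,r,L>0$. There are $c,C>0$ with the following property. For every $n$ and every $\epsilon\in[Cn^{-1/N},1]$, there are a rule satisfying H 2.1 and two fields satisfying H 3.2 and H 3.4 such that every estimator $\tilde p$ has, for one of the two fields,*
$$\mathbb P\big(\varepsilon_n\le\epsilon,\ |\tilde p-p(x_0)|\ge c\,\epsilon^{\rho^*}\big)\ge1/4 .$$

Thus $\rho^*$ is the minimax exponent under H 3.2 and H 3.4. Even when the perimeter has the smallest possible order, the rate $n^{-\rho^*/N}$ is slower than the classical $n^{-r/(2r+d)}$. The quantity $\epsilon^{\rho^*}$ is the error caused by contaminating a fraction $\epsilon^{\theta/(\theta+1)}$ of an independent sample; compare Liu and Gao [12]. We determine the exponent only, and we do not claim that it remains optimal when H 3.3 is added.

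The following theorem shows that neither the condition on $\theta$ nor connectedness can be removed.

**Theorem 4.** *Let either* (a) *$\phi(t)=t^{-N(N-1)}$, or* (b) *$\phi$ be any positive nonincreasing function. There are two strictly stationary fields $X,X'$ on one probability space, and one rule, such that:*

(i) *both fields satisfy H 3.3, their marginal densities $p,p'$ are $C^\infty$ with compact support, and $0<p(x_0)<p'(x_0)$;*

(ii) *for some constant $A$, both fields satisfy $\beta(E,E')\le A\min(|E|,|E'|)\,\phi(\operatorname{dist}(E,E'))$;*

(iii) *for both fields the rule satisfies H 2.2, and in case* (a) *also H 2.1;*

(iv) *with probability greater than $1/2$, the whole sequence of sites and values is the same for the two fields.*

*Hence no sequence of estimators is consistent for both fields, even if the rule is known.*

Theorems 2(i) and 4(a) together give the threshold.

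**Corollary.** *Let $N\ge2$ and $r,\theta>0$. A sequence of estimators that is consistent for every field satisfying H 3.2–3.4, with arbitrary constants, and every rule satisfying H 2.1–2.2 exists if and only if $\theta>N(N-1)$.*

The value of the threshold can be understood as follows. Condition H 3.4 allows atypical cubes of side $R$ to cover a fraction $R^{-\theta}$ of the lattice. They are then about $R^{1+\theta/N}$ apart. A path from one to the next is short compared with the volume $R^N$ exactly when $\theta<N(N-1)$. The main point of Theorem 4 is that a rule can locate such cubes from past observations alone.

This is possible because $\alpha$ and $\beta$ measure dependence on average, whereas a rule can spend all its time in exceptional places. A uniform condition excludes the phenomenon. Let
$$\varphi(R)=\sup_{|f|\le1}\big\|\mathbb E[f(X_0)\mid X_j,\ \|j\|>R]-\mathbb Ef(X_0)\big\|_\infty .$$

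**Proposition 5.** *If $\varphi(R)\to0$, in particular under finite-range dependence, then $S_{\mathcal I_n}(f)/n\to0$ almost surely for every bounded $f$ and every rule satisfying H 2.2.*

## 5. Proofs

The letters $c,C$ denote positive constants that may change from line to line. We use two standard inequalities.

* If $|U|\le1$ and $U$ is $\sigma(X_E)$-measurable, then $\mathbb E|\mathbb E[U\mid X_{E'}]-\mathbb EU|\le4\alpha(E,E')$.
* (Freedman [10].) A martingale started at $0$, with increments bounded by $b$, final value $Y$ and predictable quadratic variation $V$, satisfies $\mathbb P(|Y|\ge x,\ V\le v)\le2\exp(-x^2/(2v+2bx))$.

### 5.1. Theorem 1

The proof is a renormalization argument, in the spirit of those used in percolation (see Gouéré [11]). The factor $\min(|E|,|E'|)$ in H 3.4 is too large if whole cubes are decoupled. We therefore detect clusters of atypical cubes by randomized tests that read few sites.

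Assume $\|f\|_\infty\le1/2$. Write $Z_i=f(X_i)-\mathbb Ef(X_0)$ and $S_I=S_I(f)$, so that $|Z_i|\le1$. Since $\theta>N(N-1)$, we can fix $\nu$ with $N^2/(N+\theta)<\nu<1$. Put
$$\mu=1+\theta/N,\qquad \zeta=(\nu\mu-N)/3>0,\qquad a=\lceil\theta/\zeta\rceil,\qquad \lambda=2^{N+2}a .$$
Take $\eta>0$ with $(2\mu+2)\eta\le\zeta$ and $\nu+2\eta<1$. Then take an odd integer $M$ with
$$M^\eta\ge2\max(\lambda,\,1+N\log_2M).\tag{4}$$

For $j\ge0$, tile $\mathbb Z^N$ by cubes of side $R_j=M^j$, one of which, denoted $Q_j$, is centred at $0$. Call them *$j$-cubes*. For $j\ge1$, each is the union of $M^N$ children, which are $(j-1)$-cubes. The integer $j_*$ below is chosen last, and large enough.

A pair $(j,w)$ is *admissible* if $j\ge j_*$ and $w$ is a power of $2$ with
$$\tfrac12R_j^{N-1+\eta}\le w\le R_j^N.$$
In particular $w\ge R_j^\nu$. We fix such a pair in Steps 1–3.

**Step 1: one cube.** Let $Q$ be a $j$-cube and $R=R_j$. We claim that
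$$\mathbb P(|S_Q|\ge w/2)\le CR^{N+(\mu-1)\eta}w^{-\mu}.\tag{5}$$

Cut $Q$ along a grid of mesh $g=\lceil(w/R^\eta)^{1/N}\rceil$, and sort the boxes into $2^N$ parity classes. Boxes of one class are at distance at least $g$ from each other. Let $U_1,U_2,\dots$ be the sums of $Z$ over the boxes of one class, and let $\mathcal F_k$ be generated by the field on the first $k$ boxes. Put
$$D=\sum_k|\mathbb E[U_k\mid\mathcal F_{k-1}]|,\qquad V=\sum_k\mathbb E[U_k^2\mid\mathcal F_{k-1}].$$
Applying H 3.4 to single sites and to pairs of sites gives
$$\mathbb ED\le CR^Ng^{-\theta},\qquad \mathbb E|V-\mathbb EV|\le CR^Ng^{N-\theta}.$$
Also $\mathbb EV\le CR^N$, because $\theta>N$.

Let $v=w^2/R^\eta$. Then $v\ge R^{N+\eta}/4\ge2\mathbb EV$ and $g^N\le Cw/R^\eta$. By Markov's inequality,
$$\mathbb P(D\ge2^{-N-2}w)+\mathbb P(V>v)\le CR^Ng^{-\theta}/w\le CR^{N+(\mu-1)\eta}w^{-\mu}.$$
By Freedman's inequality, the probability that $V\le v$ and $|\sum_k(U_k-\mathbb E[U_k\mid\mathcal F_{k-1}])|\ge2^{-N-2}w$ is at most $2e^{-cR^\eta}$. This is at most $R^{-\theta}\le R^Nw^{-\mu}$. Summing over the classes proves (5).

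**Step 2: words.** Call a $j$-cube $Q$ *deviant* if $|S_Q|\ge w$. A *word of level $l\ge j$* is a sequence $\tau=(k_{j+1},\dots,k_l)$ of powers of $2$ in $[1,M^N]$. Its *weight* is $w_l=wk_{j+1}\cdots k_l$.

A $j$-cube *carries* the empty word if it is deviant. An $l$-cube carries $(\tau,k)$ if the number of its children carrying $\tau$ lies in $[k,2k)$.

Each deviant cube has its own word at every level, defined inductively. If its word at level $l-1$ is $\tau$, its word at level $l$ is the unique extension $(\tau,k)$ carried by the $l$-cube containing it. By induction, an $l$-cube contains at most $2^lw_l/w$ deviant cubes with a given word. By (4),
$$2^l\times\#\{\text{words of level }l\}\le R_l^\eta.\tag{6}$$

A word of level $J$ is *heavy* if the weights of its prefixes satisfy $w_l\ge R_l^\nu$ for all $j\le l\le J$.

**Step 3: heavy words are unlikely.** We prove that, for a heavy word $\tau$ of level $J$,
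$$\mathbb P(Q_J\text{ carries }\tau)\le2R_J^{N+(2\mu+2)\eta}w_J^{-\mu}.\tag{7}$$

Put $\delta=w/R_j^N\le1$, and note that $w_l\le\delta R_l^N$. We define a test for each $l$-cube, $j\le l\le J$. All random draws are independent of each other and of the field.

* At level $j$, draw $q_j=\lceil64R_j^\eta\delta^{-2}\rceil$ independent uniform sites of the cube. The cube passes if the mean of $Z$ over them has absolute value at least $3\delta/4$.
* At a level $l>j$ with $k_l<\lambda$, test all $m_l=M^N$ children. The cube passes if one of them does.
* At a level $l>j$ with $k_l\ge\lambda$, called a *branching* level, test a uniform random set of $m_l=\lceil\lambda M^N/k_l\rceil$ children. The cube passes if at least $\lambda/4$ of them do.

*A cube carrying the corresponding prefix of $\tau$ passes with probability at least $1/2$, given the field.* At level $j$, Hoeffding's inequality shows that the sample mean is within $\delta/4$ of the mean over the cube, except with probability $2e^{-2R_j^\eta}$. The induction is immediate at nonbranching levels. At a branching level, fix $k_l$ children carrying the previous prefix, and count those that are drawn and pass. This count has mean at least $\lambda/2$. Its variance is at most its mean, since the indicators are nonpositively correlated. By Chebyshev's inequality it is smaller than $\lambda/4$ with probability at most $8/\lambda\le1/2$.

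It therefore suffices to bound $P_l$, the unconditional probability that an $l$-cube passes. In all cases $m_l\le2\lambda M^N/k_l$. By (4), the test of an $l$-cube reads at most $q_l$ sites, where
$$q_l=q_jm_{j+1}\cdots m_l\le65\,R_l^{N+2\eta}/(\delta w_l).\tag{8}$$

At a nonbranching level, $P_l\le M^NP_{l-1}$.

At a branching level, passing requires that $a$ drawn children of one parity class pass. Condition on the set of drawn children, and let $B_1,\dots,B_m$, with $m\le m_l$, be the events that those of a given class pass. These children are at distance at least $R_{l-1}$ from each other. Apply H 3.4 with their internal draws fixed, and then average over these independent draws. This gives
$$\mathbb P(B_i\cap G)\le P_{l-1}\mathbb P(G)+Aq_{l-1}R_{l-1}^{-\theta}\qquad\text{for }G\in\sigma(B_{i+1},\dots,B_m).$$
Let $y_k$ be the probability that at least $k$ of the $B_i$ occur. Summing over the first one that occurs gives $y_k\le m_lP_{l-1}y_{k-1}+Aq_lR_{l-1}^{-\theta}$. Hence, if $m_lP_{l-1}\le1$,
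$$P_l\le2^N\big[(m_lP_{l-1})^a+aAq_lR_{l-1}^{-\theta}\big].\tag{9}$$

We now prove by induction on $l$ that
$$P_l\le R_l^{N+(\mu+2)\eta}w_l^{-\mu}\quad\text{if }l=j\text{ or }l\text{ is branching},\tag{10}$$
$$P_l\le R_l^{N+(2\mu+2)\eta}w_l^{-\mu}\quad\text{for all }l.\tag{11}$$

For $l=j$, (10) follows from (5) and Hoeffding's bound, since $j_*$ is large.

To obtain (11), let $l'\le l$ be the last level that is branching or equal to $j$. Then $P_l\le(R_l/R_{l'})^NP_{l'}$ and $w_l\le\lambda^lw_{l'}\le R_l^\eta w_{l'}$. So (10) at $l'$ implies (11) at $l$.

Finally let $l$ be branching, and assume (11) at $l-1$. Since the word is heavy,
$$m_lP_{l-1}\le M^NR_{l-1}^{N+\zeta-\nu\mu}=M^NR_{l-1}^{-2\zeta}\le R_l^{-\zeta}.$$
The first term in the bracket of (9) is thus at most $R_l^{-\theta}\le R_l^Nw_l^{-\mu}$. For the second term, use (8) together with
$$R_l^{-\theta}\le(\delta/w_l)^{\theta/N}\le\delta\,w_l^{-\theta/N}.$$
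We obtain $P_l\le CR_l^{N+2\eta}w_l^{-\mu}$, with $C$ independent of $j_*$. This implies (10) and completes the proof of (7).

Let $H_J$ be the sum, over all admissible $(j,w)$ with $j\le J$, of $w$ times the number of deviant cubes in $Q_J$ whose word of level $J$ is heavy. There are at most $CJ^2$ such pairs. By (6), (7) and $w_J\ge R_J^\nu$,
$$\mathbb EH_J\le CJ^2R_J^{N+(2\mu+3)\eta-\nu(\mu-1)}\le CJ^2R_J^\nu .$$
Since $\nu<1$, the variable $\Lambda_0=\sum_JH_J/R_J$ satisfies $\mathbb E\Lambda_0\le C$.

**Step 4: geometry.** Let $I\ni0$ be finite and connected. Write $n=|I|$, $b=|\partial I|$ and $\varepsilon=\varepsilon(I)$. Note that $n\le b^2$.

Every coordinate hyperplane meeting $I$ contains an edge of $\partial I$. Hence $I\subset[-b,b]^N$.

Next, the number $\mathcal N_l$ of $l$-cubes meeting $I$ satisfies
$$\mathcal N_l\le C(1+b/R_l+n/R_l^N).\tag{12}$$
Indeed, let $Q$ be such a cube and $3Q$ the concentric cube of triple side. If $I\subset3Q$, then $\mathcal N_l\le3^N$. Otherwise a path in $I$ meets $R_l$ parallel slices of $3Q$. Each of these slices either lies in $I$ or contains an edge of $\partial I$. So $3Q$ contains at least $R_l^N/2$ sites of $I$ or at least $R_l/2$ edges of $\partial I$. The cubes $3Q$ have bounded overlap, and (12) follows.

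Let $\chi_j$ be the function obtained by averaging $\mathbf 1_I$ over each $j$-cube. Join each pair of sites of a $j$-cube by changing one coordinate at a time. Each edge is used by at most $CR_j^{N+1}$ pairs, so
$$\|\mathbf 1_I-\chi_j\|_1\le CR_jb.\tag{13}$$

**Step 5: conclusion.** Let $j_0\ge j_*$ be minimal with $\ell:=R_{j_0}\ge\varepsilon^{-1/(\theta+1)}$. Let $J\ge j_0$ be minimal with $R_J\ge2b+1$. Then $\ell\le C\varepsilon^{-1/(\theta+1)}$, $R_J\le Cb$ and $I\subset Q_J$.

Put $v_j=\chi_j-\chi_{j+1}$ for $j_0\le j<J$, and $v_J=\chi_J$. Each $v_j$ is constant on $j$-cubes and supported in $Q_J$, with $|v_j|\le1$ and $\|v_j\|_1\le C\min(n,R_jb)$. For $j<J$, it vanishes outside the $(j+1)$-cubes meeting $I$. By (13),
$$|S_I|\le C\ell b+\sum_{j=j_0}^J\ \sum_{Q\ j\text{-cube}}|v_j(Q)|\,|S_Q| .$$

The cubes with $|S_Q|\le(\ell/R_j)^{1-\eta}R_j^N$ contribute at most
$$C\sum_j(\ell/R_j)^{1-\eta}\min(n,R_jb)\le Cn(\ell b/n)^{1-\eta}.$$

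For any other cube, let $w$ be the power of $2$ with $w\le|S_Q|<2w$. Then $(j,w)$ is admissible, $w\ge\ell^N/2$, and $Q$ is deviant. The cubes whose word of level $J$ is heavy contribute at most $2H_J\le C\Lambda_0b$.

Each remaining cube with $v_j(Q)\ne0$ has a level $l\in(j,J]$ at which its word has weight $w_l<R_l^\nu$. Then $R_l^\nu>\ell^N/2$, and the $l$-cube containing $Q$ meets $I$. By Step 2, each such $l$-cube accounts for at most $2R_l^{\nu+\eta}$ for each of at most $Cl^2$ pairs $(j,w)$. By (12), the total is at most
$$C\sum_{l\le J:\ R_l^\nu>\ell^N/2}l^2R_l^{\nu+\eta}\Big(\frac b{R_l}+\frac n{R_l^N}\Big)\le Cb+Cn\,\ell^{-\theta'},\qquad \theta'=\frac{N(N-\nu-2\eta)}\nu .$$

Altogether,
$$|S_I|/n\le C\varepsilon^{(1-\eta)\theta/(\theta+1)}+C\varepsilon^{\theta'/(\theta+1)}+C(1+\Lambda_0)\,\varepsilon .$$
As $\nu\downarrow N^2/(N+\theta)$ and $\eta\downarrow0$, we have $\theta'\to\theta$. So $\nu$ and $\eta$ can be chosen to make all three exponents at least $\kappa$. Then $\Lambda(f)\le C(1+\Lambda_0)$. □

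### 5.2. Theorem 2

Put $f_h(x)=K((x-x_0)/h)$. By Taylor's formula, $|h^{-d}\mathbb Ef_h(X_0)-p(x_0)|\le Ch^r$.

(i) By Theorem 1, $\Lambda_1=\sum_{k\ge0}(k+1)^{-2}\Lambda(f_{2^{-k}})$ has expectation at most $C$. Moreover
$$|\hat p_n(x_0)-p(x_0)|\le C2^{-k_nr}+\Lambda_1(k_n+1)^22^{k_nd}\varepsilon_n^\kappa .$$
We have $2^{-k_n}\asymp\varepsilon_n^{\rho^*/r}$ and $\theta/(\theta+1)-\rho^*d/r=\rho^*$. Taking $\kappa$ close to $\theta/(\theta+1)$ gives (3) with $\Lambda=C(1+\Lambda_1)$.

(ii) Summation by parts gives
$$\sum_{t\le n}\big(f_{h_t}(X_{s_t})-\mathbb Ef_{h_t}(X_0)\big)=S_{\mathcal I_n}(f_{h_n})+\sum_{t<n}S_{\mathcal I_t}(f_{h_t}-f_{h_{t+1}}).$$
By H 3.1, $\|f_{h_t}-f_{h_{t+1}}\|_\infty\le C/t$. By Theorem 1, the right side has $L^1$ norm at most $Cn^{1-\gamma\kappa}$. Also $\sum_{t\le n}h_t^d\ge nh_n^d$ and $\sum_{t\le n}h_t^{d+r}\le Cnh_n^{d+r}$. The error is therefore at most $C(h_n^r+n^{-\gamma\kappa}h_n^{-d})$, and we conclude as in (i). □

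### 5.3. Theorem 3

Let $\ell=\lceil\epsilon^{-1/(\theta+1)}\rceil$, and let $c_0>0$ be small. Mark the sites independently with probability $c_0\ell^{-N-\theta}$. For each marked site $z$ with no other mark within distance $3\ell$, declare the cube $z+[0,\ell)^N$ *hidden*. Hidden cubes are more than $2\ell$ apart. A given site is hidden with probability $\delta\asymp c_0\ell^{-\theta}$, and $\delta\le1/4$. The *label* of a site records which of its neighbours are hidden.

*The fields.* Fix a smooth density $q$ that satisfies H 3.2 with constant $L/2$ and has $q(x_0)>0$. Partition $\mathbb R^d$ into sets indexed by the labels, whose $q$-probabilities equal the probabilities of the labels given that the site is not hidden. Given the marks, draw the values independently. At a nonhidden site, use $q$ conditioned on the set of its label, and take the same value for both fields. At a hidden site, use $q$ for the first field, and for the second use
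$$q_h(x)=h^{-d}q\big(x_0+(x-x_0)/h\big),\qquad h=\delta^{1/(r+d)}.$$
The marginal densities $q$ and $(1-\delta)q+\delta q_h$ satisfy H 3.2. At $x_0$ they differ by $q(x_0)\delta(h^{-d}-1)\ge2c\,\epsilon^{\rho^*}$.

Sets more than $10\ell$ apart carry independent values. If no hidden site lies within distance $1$ of $E$, then $X_E$ can be taken equal to a vector independent of the marks and of the other values. Hence $\alpha(E,E')\le C|E|\delta$, and H 3.4 holds for small $c_0$.

*The rule.* Let $B_m=[-m,m]^N$. The rule exhausts, for $m=1,2,\dots$, the connected component of $0$ among the nonhidden sites of $B_m$. It adds one adjacent site at a time, and reads the labels from the values. If what it reads makes this impossible, it takes any adjacent site. When $0$ is not hidden, it never samples a hidden site, so both fields give the same data.

Assume that $0$ is not hidden. If $2m+1>3\ell$, the nonhidden sites of $B_m$ make up at least half of $B_m$, and they form a connected set. To see the latter, intersect the $1$-neighbourhood of a hidden cube with $B_m$ and remove the cube. What remains is a union of faces of a box, with at least one face in each direction. It is connected because $N\ge2$, so any path can be diverted around the cube.

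Since $n^{1/N}\ge C/\epsilon$, the set $\mathcal I_n$ therefore lies between the nonhidden parts of $B_m$ and $B_{m+1}$, for some $m\le n^{1/N}$. Hence
$$|\partial\mathcal I_n|\le C'n^{1-1/N}+2N\ell^{N-1}\xi,$$
where $\xi$ is the number of marks within distance $3n^{1/N}$ of $0$. The last term has expectation at most $C'c_0n\epsilon$. For small $c_0$ and large $C$, the event that $0$ is not hidden and $\varepsilon_n\le\epsilon$ has probability at least $1/2$. On this event any estimator errs by at least $c\,\epsilon^{\rho^*}$ for one of the two fields. □

### 5.4. Theorem 4

The two fields will differ only at certain hidden sites, and the rule will find large sets that avoid them. It does so by reading maps that are stored along long paths. Two borrowed ideas make this compatible with mixing. Each map is split into shares that are useless unless all are read, which is the additive form of secret sharing (see Shamir [16]). The paths coalesce, as in Pollard's method [15], so the maps cover only a tiny fraction of the lattice.

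**Step 1: the base variables.** Take the following independent variables.

* Each site has an *arrow*, equal to $e_1$ or $e_2$ with probability $1/2$.
* Each site is *marked* with probability $1/2$.
* In case (a) only, each cube $z+[0,R)^N$, with $z\in\mathbb Z^N$ and $R\in\{4,8,16,\dots\}$, is *planted* with probability $R^{-N^2}$.

A site is *hidden* if it is marked, no other site within distance $2$ is marked, and it lies in no planted cube. Since $\sum_RR^{N-N^2}<1$, this has probability in $(0,1/2)$.

For a set $F$, let $F^\circ$ be the set of nonhidden sites within distance $1$ of $F$. A cube of side $3$ contains at most one hidden site, and remains connected when one site is removed. Hence $F^\circ$ is connected whenever $F$ is.

Let $\pi(v,t)$ be the site reached from $v$ by following $t$ arrows, and put $\varrho(t)=\mathbb P(\pi(v,t)=0\text{ for some }v)$. By translation invariance,
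$$\varrho(t)=\mathbb E\big[1/\#\{v:\pi(v,t)=\pi(0,t)\}\big].$$
For every $j$, the paths from $0$ and $j(e_1-e_2)$ merge almost surely, because their difference is a lazy simple random walk until they meet. Therefore $\varrho(t)\to0$.

**Step 2: rich boxes.** Call a box $V=v+[0,\ell)^N$ *$\epsilon$-rich* if it contains a set $F$ with
$$|\partial F|+\#\{\text{hidden sites of }F\}+\ell\le\epsilon|F|.\tag{14}$$
In case (a) we also require that $F$ be connected and contain $v$.

*For every $\epsilon>0$ there is $\ell$ such that $V$ is $\epsilon$-rich on an event of probability at least $1/2$, which depends only on the marks in $V$ and on the planted cubes with corner in $V$.* To prove this, take $v=0$.

In case (b), tile $V$ by cubes of side $R=\lceil4N/\epsilon\rceil$, with $\ell$ a large multiple of $R$. Let $F$ be the union of the tiles without marks. It has no hidden site, and $|\partial F|\le\epsilon|F|/2$. By the law of large numbers, with probability at least $1/2$,
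$$|F|\ge2^{-R^N-1}\ell^N\ge2\ell/\epsilon .$$

In case (a), take a small $u>0$ and a set of $\lceil8u^{-N}\rceil$ dyadic sides $R\ge\max(4,1/u)$. A *candidate* is a planted cube with one of these sides $R$ and with corner in $[0,\ell/2)\times[0,uR^N)^{N-1}$. For large $\ell$, all candidates lie in $V$. Keep a candidate if it meets no other candidate of equal or larger side. The kept cubes are disjoint. A candidate is kept with conditional probability at least $1-\sum_{R'\ge4}(2R')^NR'^{-N^2}\ge1/2$, the sum being over dyadic $R'$. So the total kept volume $W$ satisfies
$$\mathbb EW\ge\sum_R\frac12\cdot\frac\ell2\,(uR^N)^{N-1}R^{-N^2}R^N=\sum_R\frac{\ell u^{N-1}}4\ge\frac{2\ell}u .$$
Grouping the cubes by the first coordinate of their corner writes $W$ as a sum of $O(\ell)$ bounded variables with a fixed range of dependence. Thus $\operatorname{Var}W=O(\ell)$, and for large $\ell$ we have $W\ge\ell/u$ with probability at least $1/2$.

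Join each kept cube to the segment $\{te_1:0\le t<\ell\}$ by a path of at most $NuR^N$ sites. Let $F$ be the union of the segment, the paths and the kept cubes. The segment and the paths have at most $(N+1)uW$ sites, and they contain all hidden sites of $F$. The cubes have total perimeter at most $2NuW$. Hence (14) holds if $u$ is a small enough multiple of $\epsilon$.

**Step 3: the fields.** Let $\ell_k$ be the side given by Step 2 for $\epsilon=2^{-k}$, $k\ge1$. Choose integers $n_k\ge k+2$ with
$$n_k\,\phi(8\ell_k)\ge1,\qquad \ell_k^N\varrho(n_k)\le2^{-k}\phi(8\ell_k).\tag{15}$$
For each $k$ and each site $v$, define the *string*
$$\Gamma_k(v)=\{\pi(v,t):0\le t\le n_k\}^\circ .$$
It is connected. It has more than $n_k$ sites, since for each $t$ it contains $\pi(v,t)$ or $\pi(v,t)+e_1-e_2$. Its *map* is the indicator of the hidden sites in $\pi(v,n_k)+[-1,\ell_k]^N$, viewed as an element of the group $G_k=(\mathbb Z/2\mathbb Z)^{[-1,\ell_k]^N}$.

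Give each site $i$ a family of *registers* $Y_i=(Y_i(k,z))_{k\ge1,\,z\in\mathbb Z^N}$, with $Y_i(k,z)\in G_k$. Given the base variables, and independently for different pairs $(k,v)$, the variables $(Y_i(k,v-i))_{i\in\mathbb Z^N}$ are independent and uniform, conditioned on the single relation
$$\sum_{i\in\Gamma_k(v)}Y_i(k,v-i)=\text{the map of }\Gamma_k(v).\tag{16}$$
On a set of sites that does not contain all of $\Gamma_k(v)$, these variables remain independent and uniform. In particular, for $i\ne j$, the families $Y_i$ and $Y_j$ are sequences of fair bits, independent of each other and of the base variables.

The *label* $\omega_i$ records the arrows and the hidden sites within distance $2$ of $i$, in coordinates relative to $i$. It takes finitely many values. Assign to the labels $\omega$ smooth densities $q_\omega$ supported in disjoint closed balls. By the isomorphism theorem for nonatomic standard probability spaces, there is an almost everywhere invertible map $\Phi_\omega$ sending a sequence of fair bits to a variable with density $q_\omega$. Put
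$$X_i=\Phi_{\omega_i}(Y_i).$$

Choose a label $\omega^*$ of positive probability whose central site is hidden, and arrange that $q_{\omega^*}(x_0)>0$. Define $X'$ in the same way as $X$, replacing only $q_{\omega^*}$ by a smooth density on the same ball with a larger value at $x_0$.

Both fields are strictly stationary, and they agree at nonhidden sites. Their marginal densities are finite mixtures of the assigned densities, and their pair densities are finite mixtures of products of these. This proves (i). One decoding, valid for both fields, recovers the label of any site and the registers of any nonhidden site.

**Step 4: mixing.** Let $m=|E|\le|E'|$ and $D=\operatorname{dist}(E,E')$. We may assume $D\ge100$ and $m\phi(D)<1$, since otherwise (ii) is trivial for large $A$. Call $k$ *long* if $8\ell_k\ge D$, and *short* otherwise. By (15), $n_k>m$ for long $k$. So $E$ contains only strings with short index.

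For a finite set $F$, let $\mathcal L(F)$ be the list of the labels on $F$, the strings contained in $F$ with their indices $(k,v)$, and the maps of these strings. Which strings lie in $F$ is determined by the arrows and the hidden sites within distance $2$ of $F$.

A string contained in $E\cup E'$ lies in $E$ or in $E'$, because it is connected. Hence, given the base variables, $X_E$ and $X_{E'}$ are independent, with laws determined by $\mathcal L(E)$ and $\mathcal L(E')$ respectively. It therefore suffices to bound the absolute regularity coefficient of the two lists.

Let $U$ be the set of sites at distance less than $D/2$ from $E$. Call a base variable *inner* if its site or cube is contained in $U$, and *outer* otherwise. Inner and outer variables are independent.

Let $\mathcal L_1$ be the list $\mathcal L(E)$ recomputed after deleting the outer planted cubes. It involves only arrows and hidden sites within distance $D/8+2$ of $E$, so it is a function of the inner variables. It differs from $\mathcal L(E)$ only if a planted cube of side at least $D/8$ meets $U$. This is impossible in case (b). In case (a) it has probability at most
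$$m\sum_{R\ge D/8}(9R)^NR^{-N^2}\le CmD^{-N(N-1)}=Cm\phi(D).$$

Let $\mathcal L_2$ be obtained from $\mathcal L(E')$ by erasing the map of each string with long index $k$ whose endpoint $\pi(v,n_k)$ is within distance $9\ell_k$ of $E$. What remains involves only arrows and hidden sites at distance at least $7D/8-2$ from $E$. So $\mathcal L_2$ is a function of the outer variables. By (15),
$$\mathbb P\big(\mathcal L_2\ne\mathcal L(E')\big)\le m\sum_{k\text{ long}}(18\ell_k+1)^N\varrho(n_k)\le Cm\phi(D).$$

Since $\mathcal L_1$ and $\mathcal L_2$ are independent,
$$\beta(E,E')\le2\,\mathbb P\big(\mathcal L_1\ne\mathcal L(E)\big)+2\,\mathbb P\big(\mathcal L_2\ne\mathcal L(E')\big)\le Cm\phi(D).$$
The same argument applies to $X'$. This proves (ii).

**Step 5: the rule.** We first describe, for each $k$, a procedure that runs forever.

Procedure $k$ samples $0$, and then the sets $\{\pi(0,t)\}^\circ$ for $t=0,1,\dots$. The labels give the next arrow and tell which neighbours are hidden, so this can be done one adjacent site at a time.

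When $t=n_k+2j\ell_k$, $j\ge0$, the whole string $\Gamma_k(\pi(0,t-n_k))$ has been read. By (16), the procedure then knows the hidden sites within distance $1$ of the box
$$V_j=\pi(0,t)+[0,\ell_k)^N.$$
If this box is $2^{-k}$-rich, the procedure selects a set $F_j$ as in (14) and samples $F_j^\circ$ before continuing. In case (a) it does so one adjacent site at a time. If the box is not rich, put $F_j=\emptyset$.

Let $\mathcal J_k(n)$ be the set of the first $n$ distinct sites sampled by procedure $k$. The boxes $V_j$ are disjoint and depend only on the arrows. By Step 2 and the strong law, the rich ones have lower density at least $1/2$ almost surely. A rich box has $|F_j|\ge2^k\ell_k$, and at least half of $F_j$ is sampled. The symmetric difference of $F_j$ and $F_j^\circ$ consists of the hidden sites of $F_j$ and at most $3^N|\partial F_j|$ other sites. Hence $|\partial F_j^\circ|\le C2^{-k}|F_j|$. The path adds at most $C\ell_k$ boundary edges per box. The initial string and the current unfinished box add a number bounded in terms of $k$. Therefore
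$$|\partial\mathcal J_k(n)|\le C2^{-k}n+C_k\qquad\text{for all }n,\tag{17}$$
where $C$ depends only on $N$, and $C_k$ is an almost surely finite random variable.

Choose constants $c_k\ge1$ with $\mathbb P(C_k>c_k)\le2^{-k}$, and then integers
$$t_k\ge k\Big(c_k+c_{k+1}+\sum_{j<k}t_j\Big).$$
The rule runs procedure $1$ for $t_1$ sites, then procedure $2$ for $t_2$ sites, and so on. Values already observed are reused. In case (a), each $\mathcal I_n$ is a union of connected sets containing $0$, so H 2.1 holds.

Suppose that procedure $k+1$ has reached its $t$-th site. Then $n\ge\max(t_k,t)$. By (17) and the Borel–Cantelli lemma, almost surely for all large $k$,
$$|\partial\mathcal I_n|\le2N\sum_{j<k}t_j+C2^{-k}(t_k+t)+c_k+c_{k+1}\le Cn/k .$$
This proves (iii).

The rule samples no hidden site, except possibly the origin. So the two fields give the same data whenever the origin is not hidden, which proves (iv). □

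### 5.5. Proposition 5

Assume $|f|\le1$. Fix an integer $R$, and let $\mathcal I_n^R$ be the $R$-neighbourhood of $\mathcal I_n$. Fix a coset of $(R+1)\mathbb Z^N$. List its sites $i_1,i_2,\dots$ in the order in which they enter the sets $\mathcal I_n^R$, breaking ties lexicographically.

A site $i$ enters when the rule first chooses a site within distance $R$ of it. All values used for that choice lie at distance greater than $R$ from $i$, and so do the other sites of the coset. Hence the event $\{i_k=i\}$, and on this event the variables $(i_l,X_{i_l})_{l<k}$, are measurable with respect to $\sigma(X_j:\|j-i\|>R)$. The conditional mean of $f(X_{i_k})$ given these variables is therefore within $\varphi(R)$ of $\mathbb Ef(X_0)$.

Apply the strong law for bounded martingale differences and sum over the cosets. Almost surely,
$$\limsup_n|S_{\mathcal I_n^R}(f)|/|\mathcal I_n^R|\le\varphi(R).$$
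Finally, $|\mathcal I_n^R\setminus\mathcal I_n|\le(2R+1)^N|\partial\mathcal I_n|=o(n)$ by H 2.2. Letting $R\to\infty$ completes the proof. □

## References

[1] A. Amiri, Sur une famille paramétrique d'estimateurs séquentiels de la densité pour un processus fortement mélangeant, C. R. Acad. Sci. Paris, Ser. I 347 (2009) 309–314.

[2] A. Amiri, S. Dabo-Niang, M. Yahaya, Nonparametric recursive density estimation for spatial data, C. R. Acad. Sci. Paris, Ser. I 354 (2016) 205–210.

[3] R.F. Bass, R. Pyke, A strong law of large numbers for partial-sum processes indexed by sets, Ann. Probab. 12 (1984) 268–271.

[4] A.D. Bull, Spatially-adaptive sensing in nonparametric regression, Ann. Stat. 41 (2013) 41–62.

[5] M. Carbon, L.T. Tran, B. Wu, Kernel density estimation for random fields, Stat. Probab. Lett. 36 (1997) 115–125.

[6] J.T. Cox, A. Gandolfi, P.S. Griffin, H. Kesten, Greedy lattice animals I: upper bounds, Ann. Appl. Probab. 3 (1993) 1151–1169.

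[7] P.J. Diggle, R. Menezes, T. Su, Geostatistical inference under preferential sampling, J. R. Stat. Soc. Ser. C 59 (2010) 191–232.

[8] J. Ding, M. Wirth, Correlation length of the two-dimensional random field Ising model via greedy lattice animal, Duke Math. J. 172 (2023) 1781–1811.

[9] D.S. Fisher, J. Fröhlich, T. Spencer, The Ising model in a random magnetic field, J. Stat. Phys. 34 (1984) 863–870.

[10] D.A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975) 100–118.

[11] J.-B. Gouéré, Subcritical regimes in the Poisson Boolean model of continuum percolation, Ann. Probab. 36 (2008) 1209–1220.

[12] H. Liu, C. Gao, Density estimation with contamination: minimax rates and theory of adaptation, Electron. J. Stat. 13 (2019) 3613–3653.

[13] J.B. Martin, Linear growth for greedy lattice animals, Stoch. Process. Appl. 98 (2002) 43–66.

[14] E. Masry, Recursive probability density estimation for weakly dependent stationary processes, IEEE Trans. Inf. Theory 32 (1986) 254–267.

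[15] J.M. Pollard, Monte Carlo methods for index computation (mod $p$), Math. Comput. 32 (1978) 918–924.

[16] A. Shamir, How to share a secret, Commun. ACM 22 (1979) 612–613.

[17] S.K. Thompson, G.A.F. Seber, Adaptive Sampling, Wiley, New York, 1996.

[18] L.T. Tran, Kernel density estimation on random fields, J. Multivar. Anal. 34 (1990) 37–53.

[19] C.T. Wolverton, T.J. Wagner, Asymptotically optimal discriminant functions for pattern classification, IEEE Trans. Inf. Theory 15 (1969) 258–265.
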